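\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage{algcompatible}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\wh}{\widehat}
\newcommand{\Loj}{\L ojasiewicz}

\begin{document}

\title{A Short Proof of the Convergence Rates of Stochastic Zeroth-order Gradient Descent for \L ojasiewicz Functions}
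\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Wang and Feng for Stochastic Zeroth-order Gradient Descent (SZGD). This is the method
\[
\x_{t+1}=\x_t-\eta_t\wh{\nabla}f(\x_t),\qquad t=0,1,2,\dots,
\]
in which $\wh{\nabla}f$ is assembled from central differences along random orthonormal directions. For a smooth objective with \Loj{} exponent $\theta$, the theorem says that $\x_t$ tends almost surely to a critical point $\x_\infty$. It also says that the expected gap in function value decays geometrically if $\theta\le\frac12$, and is $O(t^{\frac{1}{1-2\theta}})$ if $\theta>\frac12$.

Our proof obtains the convergence and both rates from one inequality for a deterministic sequence. The same inequality yields the two companion theorems of Wang and Feng on the iterates. The argument needs no bias or variance bound and no analysis of limit points, and it dispenses with the assumption that critical points are isolated.
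\end{abstract}

\section{Introduction}

Zeroth order optimization deals with objectives that can be evaluated but whose derivatives are out of reach. A standard approach is to run gradient descent on finite differences taken along a few random directions. The resulting method is random and inexact, and a step may increase the objective.

\Loj{} functions \cite{loj} are a natural class on which to study such a method. Near a critical point, their gradient dominates a power $\theta$ of the gap in function value. The class contains many nonconvex functions, and the case $\theta=\frac12$ is the local form of the Polyak--\Loj{} condition \cite{polyak}.

For deterministic descent methods, the dependence of the convergence rate on $\theta$ is classical \cite{ab,fgp}. Wang and Feng \cite{wf} obtained the same rates for a stochastic zeroth order method. The purpose of this paper is to prove their result by a much shorter argument.

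\subsubsection*{Convergence Rates of SZGD}

Let $f:\R^n\to\R$ and $1\le k\le n$. Stochastic Zeroth-order Gradient Descent (SZGD) is the recursion
\begin{equation}
\x_{t+1}=\x_t-\eta_t\wh{\nabla}f_{\V_t}^{\delta_t}(\x_t),
\qquad
\wh{\nabla}f_{\V}^{\delta}(\x):=\frac nk\sum_{i=1}^k\frac{f(\x+\delta\bv_i)-f(\x-\delta\bv_i)}{2\delta}\,\bv_i .
\label{eq:szgd}
\end{equation}
Here $\bv_1,\dots,\bv_k$ are the columns of $\V$. The frames $\V_t$ are independent and uniform on the Stiefel manifold $\St(n,k)=\{\V\in\R^{n\times k}:\V^\top\V=\mathbf I_k\}$, and the granularity $\delta_t$ is halved at each step. Under Assumption \ref{ass}, and for step sizes in the range (\ref{eq:step}), we prove the following statements. They are Theorems 3, 4 and 5 of \cite{wf}.
\begin{itemize}[leftmargin=*]
\item With probability one, $\{\x_t\}_t$ has a limit $\x_\infty$, and $\nabla f(\x_\infty)=\mathbf 0$.
\item If $\theta\in(0,\frac12]$, the expectations of $|f(\x_t)-f(\x_\infty)|$, $\sum_{s\ge t}\|\x_{s+1}-\x_s\|^2$ and $\|\x_t-\x_\infty\|$ decay geometrically.
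\item If $\theta\in(\frac12,1)$, the first two of these expectations are $O(t^{\frac1{1-2\theta}})$ and the third is $O(t^{\frac{1-\theta}{1-2\theta}})$.
\end{itemize}

The proof rests on the choice of the quantity to follow. For a suitable constant $K$, the energy $u_t=f(\x_t)+K\delta_t^2$ decreases along every run. We measure it from its own random limit and average, setting $y_t=\E[u_t-\lim_s u_s]$. With $\vartheta=\max\{\theta,\frac12\}$, we then show that
\[
\E\|\x_{t+1}-\x_t\|^q\le C\int_{y_{t+1}}^{y_t}z^{-(2-q)\vartheta}\,dz,\qquad q=0,1,2 .
\]
Summed over $t$, the left side counts the steps when $q=0$, measures the length of the trajectory when $q=1$, and adds up the squared steps when $q=2$. These three sums give all the statements above.

\begin{remark}[Summary of contributions]
The rates are due to \cite{wf}; our contribution is the proof. It consists of one proposition and two lemmas, each a few lines long. It also gives slightly more: critical points need not be isolated, and the gap $f(\x_t)-f(\x_\infty)$, whose sign is not known in advance, is bounded in absolute value.
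\end{remark}

\section{Related Works}

Descent with finite differences goes back at least to Kiefer and Wolfowitz \cite{kw}, and estimators along random directions were analyzed in \cite{fkm,ns}. The estimator in (\ref{eq:szgd}) was studied by Feng and Wang \cite{fw}. Kozak et al.\ \cite{kozak} treat forward differences along orthogonal directions, for convex and for Polyak--\Loj{} objectives. Our estimate (\ref{eq:fd}) and the computation in Proposition \ref{prop:descent} are central-difference versions of their Lemma 4.1 and Proposition 4.3.

The other devices that we use also have a history. Bounding the length of a trajectory by the power $1-\theta$ of the gap is \Loj's argument, carried over to algorithms in \cite{ama,ab}. Frankel, Garrigos and Peypouquet \cite{fgp} derive rates for function values from a primitive of $z^{-2\theta}$, in a more general form. Adding the tail of an error series to the objective is a familiar way to restore monotonicity; see \cite{lmq,zdwp}. Louzi \cite{louzi} telescopes a concave power after taking expectations.

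Several recent works develop general frameworks for random methods. Almost sure convergence under Kurdyka--\Loj{} conditions is studied in \cite{frc,qmlm,zhang,wyang}. Yang, Jiang, Liu and Yue \cite{yjly} obtain rates in expectation for values and iterates of monotone randomized algorithms, and their Lemma 3 contains the integral comparisons behind our cases $q=0$ and $q=1$. Those rates require a progress measure that decreases at every step, and an error bound relative to a fixed level below which this measure cannot fall. For SZGD, the function $f$ is not such a measure, since a central difference need not vanish even at a minimizer.

The closest work is that of Wang and Feng \cite{wf}. They first prove that the gradients vanish, and deduce convergence from connectedness of the limit set and isolation of the critical points. They then prepare a list of estimates valid for large $t$, and solve a perturbed recursion separately in the two ranges of $\theta$. For the iterates they use, in addition, bias and variance bounds for the estimator and a conditional form of the length argument. We keep their idea of averaging the \Loj{} inequality by Jensen's inequality. Applied to $u_t-\lim_s u_s$, it gives a recursion that has no error term and holds from $t=0$. The limit set, the estimates for large $t$, the perturbed recursion and the two moment bounds are then no longer needed.

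\section{Preliminaries}

\subsection{Gradient Estimation}

\begin{definition}
A differentiable function $f:\R^n\to\R$ is $L$-smooth if $\nabla f$ is $L$-Lipschitz for the Euclidean norm $\|\cdot\|$.
\end{definition}

For such a function, integrating the gradient along a segment gives
\begin{equation}
|f(\x+\h)-f(\x)-\nabla f(\x)^\top\h|\le\tfrac L2\|\h\|^2 .
\label{eq:taylor}
\end{equation}
We need two facts about the estimator. First, (\ref{eq:taylor}) with $\h=\pm\delta\bv_i$ shows that the $i$-th difference quotient in (\ref{eq:szgd}) is within $L\delta/2$ of $\bv_i^\top\nabla f(\x)$. Collecting these quotients in a vector $\ba\in\R^k$, we have
\begin{equation}
\wh{\nabla}f_{\V}^{\delta}(\x)=\tfrac nk\V\ba,\qquad \ba=\V^\top\nabla f(\x)+\be,\qquad \|\be\|\le\tfrac12\sqrt k\,L\delta .
\label{eq:fd}
\end{equation}
Second, if $\V$ is uniform on $\St(n,k)$, then
\begin{equation}
\E\|\V^\top\g\|^2=\tfrac kn\|\g\|^2\qquad\text{for every fixed }\g\in\R^n .
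\label{eq:iso}
\end{equation}
Indeed, by orthogonal invariance the left side is the same for all unit vectors $\g$, and its sum over an orthonormal basis is $\E\operatorname{tr}(\V\V^\top)=k$.

\subsection{\L ojasiewicz Functions}

\begin{definition}
\label{def:loj}
A differentiable function $f$ is a \Loj{} function with exponent $\theta\in(0,1)$ if each critical point $\x^*$ admits $\kappa,\mu>0$ such that
\[
|f(\x)-f(\x^*)|^\theta\le\kappa\|\nabla f(\x)\|\qquad\text{whenever }\|\x-\x^*\|\le\mu .
\]
\end{definition}

We will use this inequality only at the iterates.

\subsection{Conventions and Notations}

\begin{itemize}[leftmargin=*]
\item We write $\g_t:=\nabla f(\x_t)$ for the gradient and $\h_t:=\x_{t+1}-\x_t$ for the step, and we put $\vartheta:=\max\{\theta,\frac12\}$.
\item The notation $X_t\lesssim Y_t$ means that $X_t\le CY_t$ almost surely for all $t\ge0$, where $C\in(0,\infty)$ is not random and does not depend on $t$.
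\item A \emph{run} is a realization of $\V_0,\V_1,\dots$, and $\E$ is always the total expectation.
\end{itemize}

\begin{assumption}
\label{ass}
The objective and the iterates satisfy the following.
\begin{enumerate}[label=(\roman*)]
\item $f$ is $L$-smooth for some $L>0$.
\item $\inf f>-\infty$.
\item There are constants $\theta\in(0,1)$ and $\kappa>0$ such that almost every run admits a number $f^*$ with
\begin{equation}
|f(\x_t)-f^*|^\theta\le\kappa\|\g_t\|\qquad\text{for all }t\ge0 .
\label{eq:loj}
\end{equation}
\end{enumerate}
\end{assumption}

This is implied by Assumption 1 of \cite{wf}. Besides (i) and (ii), that assumption asks that $f$ be a \Loj{} function with isolated critical points, and that all iterates stay in the ball $\|\x-\x^*\|\le\mu$ of Definition \ref{def:loj} around some critical point $\x^*$. Thus (iii) holds with $f^*=f(\x^*)$. Under the normalization $\kappa=1$ made in \cite{wf}, this is so even if $\x^*$ depends on the run.

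\section{Convergence Analysis for SZGD}

Algorithm \ref{alg} fixes the parameters of the method, and Theorem \ref{thm:main} is the main result.

\begin{algorithm}[h]
\caption{SZGD \cite{wf}}
\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\x_0\in\R^n$, $k\in\{1,\dots,n\}$, $\delta_0\in(0,1]$, and step sizes $\{\eta_t\}_t$.
\FOR{$t=0,1,2,\dots$}
\STATE Draw $\V_t$ uniformly from $\St(n,k)$, independently of the past.
\STATE Set $\x_{t+1}=\x_t-\eta_t\wh{\nabla}f_{\V_t}^{\delta_t}(\x_t)$ and $\delta_{t+1}=\delta_t/2$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{cf.\ \cite[Theorem 3]{wf}}]
\label{thm:main}
Let $\{\x_t\}_t$ be generated by Algorithm \ref{alg}. Suppose that Assumption \ref{ass} holds and that, for some constants $\eta_-$ and $\eta_+$,
\begin{equation}
0<\eta_-\le\eta_t\le\eta_+<\frac{2k}{Ln}\qquad\text{for all }t .
\label{eq:step}
\end{equation}
Then $\x_t$ tends almost surely to a critical point $\x_\infty$ of $f$. Moreover,
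\begin{enumerate}[label=(\alph*)]
\item if $\theta\in(0,\frac12]$, then $Q^t\,\E|f(\x_t)-f(\x_\infty)|\to0$ for some $Q>1$;
\item if $\theta\in(\frac12,1)$, then $\E|f(\x_t)-f(\x_\infty)|=O\big(t^{\frac1{1-2\theta}}\big)$.
\end{enumerate}
\end{theorem}

\begin{remark}
The step size conditions in each of parts (a) and (b) of \cite[Theorem 3]{wf} imply (\ref{eq:step}). The upper bound on $\eta_+$ is not repeated in the convergence assertion there, but it has to be understood. To see this, take $f(\x)=\frac12\|\x\|^2$, $L=1$, $\x_0\ne\mathbf0$ and $\eta_t=2k/n$. Then $\x_{t+1}=(\mathbf I-2\V_t\V_t^\top)\x_t$, so $\|\x_t\|$ is constant. All other hypotheses hold, yet the iterates stay away from the only critical point.
\end{remark}

Section \ref{sec:asymp} contains all the estimates and proves convergence. The rates for the function values are read off in Section \ref{sec:f}, and those for the iterates in Section \ref{sec:x}. The hypotheses of Theorem \ref{thm:main} are in force in these three sections.

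\subsection{Asymptotic Convergence}
\label{sec:asymp}

We begin by paying for the finite difference error with the decrease of $\delta_t^2$.

\begin{proposition}
\label{prop:descent}
There is a constant $K>0$ such that $u_t:=f(\x_t)+K\delta_t^2$ satisfies
\[
\|\h_t\|^2+\|\V_t^\top\g_t\|^2+\delta_t^2\lesssim u_t-u_{t+1} .
\]
\end{proposition}

\begin{proof}
Let $\alpha=n\eta_t/k$, and let $\ba,\be$ be as in (\ref{eq:fd}) at step $t$. Then $\h_t=-\alpha\V_t\ba$ and $\|\h_t\|=\alpha\|\ba\|$, so
\[
\g_t^\top\h_t=-\alpha(\ba-\be)^\top\ba\le-\tfrac1\alpha\|\h_t\|^2+\|\be\|\,\|\h_t\| .
\]
Put $B:=\frac12\big(\frac{k}{n\eta_+}-\frac L2\big)$, which is positive by (\ref{eq:step}). From (\ref{eq:taylor}) and the inequality $\|\be\|\,\|\h_t\|\le B\|\h_t\|^2+\|\be\|^2/(4B)$ we get
\[
f(\x_{t+1})-f(\x_t)\le-2B\|\h_t\|^2+\|\be\|\,\|\h_t\|\le-B\|\h_t\|^2+\frac{kL^2}{16B}\,\delta_t^2 .
\]
Since $\delta_t^2-\delta_{t+1}^2=\frac34\delta_t^2$, the choice $K=\frac43\big(B+\frac{kL^2}{16B}\big)$ gives $u_t-u_{t+1}\ge B(\|\h_t\|^2+\delta_t^2)$. Finally, $\|\V_t^\top\g_t\|\le\|\ba\|+\|\be\|\lesssim\|\h_t\|+\delta_t$, because $\alpha\ge n\eta_-/k$.
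\end{proof}

Thus $u_t$ decreases strictly, and $\inf f\le f(\x_t)\le u_t\le u_0$. Consequently $u_t$ and $f(\x_t)$ converge to a common random limit $f_\infty\in[\inf f,u_0]$. Define the numbers
\[
y_t:=\E[u_t-f_\infty],\qquad d_t:=y_t-y_{t+1}=\E[u_t-u_{t+1}] .
\]
They are finite and positive, and $\sum_t d_t\le y_0$.

\begin{lemma}
\label{lem:mean}
Almost surely $\g_t\to\mathbf0$. Moreover,
\begin{equation}
y_t^{2\vartheta}\;\lesssim\;\E\|\h_t\|^2+\E\|\g_t\|^2+\delta_t^2\;\lesssim\;d_t .
\label{eq:mean}
\end{equation}
\end{lemma}

\begin{proof}
Take expectations in Proposition \ref{prop:descent}. Since $\V_t$ is independent of $\g_t$, (\ref{eq:iso}) gives the second inequality in (\ref{eq:mean}). Hence $\E\sum_t\|\g_t\|^2<\infty$, so $\g_t\to\mathbf0$ almost surely, and (\ref{eq:loj}) forces $f^*=f_\infty$. It follows that
\[
(u_t-f_\infty)^{2\vartheta}\lesssim|f(\x_t)-f^*|^{2\vartheta}+\delta_t^{4\vartheta}
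\lesssim|f(\x_t)-f^*|^{2\theta}+\delta_t^{2}
\lesssim\|\g_t\|^2+\delta_t^2 .
\]
In the middle step the exponents may be lowered because $|f(\x_t)-f^*|\le u_0-\inf f$ and $\delta_t\le1$. Since $2\vartheta\ge1$, Jensen's inequality gives $y_t^{2\vartheta}\le\E[(u_t-f_\infty)^{2\vartheta}]$, and the first inequality in (\ref{eq:mean}) follows.
\end{proof}

We never condition on the past in this argument, so it does not matter that $f_\infty$ depends on the whole run. The next lemma is the inequality announced in the introduction.

\begin{lemma}
\label{lem:key}
For $q\in\{0,1,2\}$, with the convention $\|\h_t\|^0=1$,
\[
\E\|\h_t\|^q\lesssim\int_{y_{t+1}}^{y_t}z^{-(2-q)\vartheta}\,dz .
\]
\end{lemma}

\begin{proof}
By Jensen's inequality and two uses of (\ref{eq:mean}),
\[
\E\|\h_t\|^q\le\big(\E\|\h_t\|^2\big)^{q/2}\lesssim d_t^{\,q/2}=d_t\cdot d_t^{-(2-q)/2}\lesssim d_t\,y_t^{-(2-q)\vartheta} .
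\]
The last product is the length of $[y_{t+1},y_t]$ times the minimum of the integrand on that interval.
\end{proof}

\begin{proof}[Proof of the convergence assertion in Theorem \ref{thm:main}]
Sum Lemma \ref{lem:key} with $q=1$. Since $\vartheta<1$,
\begin{equation}
\E\sum_{s=t}^\infty\|\h_s\|\lesssim\int_0^{y_t}z^{-\vartheta}\,dz=\frac{y_t^{1-\vartheta}}{1-\vartheta} .
\label{eq:length}
\end{equation}
Almost every trajectory therefore has finite length, and so has a limit $\x_\infty$. By continuity, $\nabla f(\x_\infty)=\lim_t\g_t=\mathbf0$ and $f(\x_\infty)=f_\infty$.
\end{proof}

\subsection{Convergence Rate of \texorpdfstring{$\{f(\x_t)\}_{t\in\mathbb N}$}{the Function Values}}
\label{sec:f}

\begin{proof}[Proof of Theorem \ref{thm:main}(a) and (b)]
Sum Lemma \ref{lem:key} with $q=0$ over the first $t$ steps. For some constant $c>0$, this gives $ct\le\int_{y_t}^{y_0}z^{-2\vartheta}\,dz$. The integral equals $\log(y_0/y_t)$ if $\theta\le\frac12$, and is at most $y_t^{1-2\theta}/(2\theta-1)$ if $\theta>\frac12$. Hence, for $t\ge1$,
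\begin{equation}
y_t\le
\begin{cases}
y_0\,e^{-ct}, & \theta\in(0,\frac12],\\[3pt]
\big((2\theta-1)\,ct\big)^{\frac1{1-2\theta}}, & \theta\in(\frac12,1).
\end{cases}
\label{eq:rate}
\end{equation}
By (\ref{eq:mean}) we have $\delta_t^2\lesssim d_t\le y_t$, and so
\[
\E|f(\x_t)-f(\x_\infty)|\le y_t+K\delta_t^2\lesssim y_t .
\]
This proves (b), and it proves (a) for every $Q\in(1,e^c)$.
\end{proof}

\subsection{Convergence Rate of \texorpdfstring{$\{\x_t\}_{t\in\mathbb N}$}{the Iterates}}
\label{sec:x}

The rates for the iterates require no further estimate.

\begin{theorem}[{cf.\ \cite[Theorems 4 and 5]{wf}}]
\label{thm:x}
Under the hypotheses of Theorem \ref{thm:main},
\begin{enumerate}[label=(\alph*)]
\item if $\theta\in(0,\frac12]$, then for some $Q>1$,
\[
Q^t\,\E\sum_{s=t}^\infty\|\x_{s+1}-\x_s\|^2\to0\qquad\text{and}\qquad Q^t\,\E\|\x_t-\x_\infty\|\to0 ;
\]
\item if $\theta\in(\frac12,1)$, then
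\[
\E\sum_{s=t}^\infty\|\x_{s+1}-\x_s\|^2=O\big(t^{\frac1{1-2\theta}}\big)\qquad\text{and}\qquad\E\|\x_t-\x_\infty\|=O\big(t^{\frac{1-\theta}{1-2\theta}}\big) .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Summing Lemma \ref{lem:key} with $q=2$ gives $\E\sum_{s\ge t}\|\h_s\|^2\lesssim y_t$. The triangle inequality and (\ref{eq:length}) give $\E\|\x_t-\x_\infty\|\lesssim y_t^{1-\vartheta}$. Now apply (\ref{eq:rate}), taking $Q\in(1,e^{c/2})$ in case (a).
\end{proof}

\subsection{Implications on Gradient Descent}

The same proof covers exact gradients, for which the rates are classical \cite{fgp}.

\begin{corollary}
Let $\x_{t+1}=\x_t-\eta_t\nabla f(\x_t)$ with $0<\eta_-\le\eta_t\le\eta_+<2/L$, and let Assumption \ref{ass} hold for this sequence. Then the conclusions of Theorems \ref{thm:main} and \ref{thm:x} hold with the expectations removed.
\end{corollary}

\begin{proof}
The estimator entered the proofs only through (\ref{eq:fd}) and (\ref{eq:iso}). The exact gradient satisfies both, with $k=n$, $\V_t=\mathbf I$, $\be=\mathbf0$ and the auxiliary sequence $\delta_t=2^{-t}$.
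\end{proof}

\section{Conclusion}

The convergence analysis of SZGD on \Loj{} functions reduces to one positive, decreasing sequence of numbers: the expected distance of $f(\x_t)+K\delta_t^2$ from its limit. Its decrements dominate both the mean squared step and a power of the sequence itself. Almost sure convergence and the rates of Wang and Feng for SZGD then follow by integrating three powers of one variable.

\begin{thebibliography}{99}

\bibitem{ama} P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. \emph{SIAM J. Optim.} 16, 2005.

\bibitem{ab} H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. \emph{Math. Program.} 116, 2009.

\bibitem{fw} Y. Feng and T. Wang. Stochastic zeroth-order gradient and Hessian estimators: variance reduction and refined bias bounds. \emph{Inf. Inference} 12, 2023.

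\bibitem{frc} J.-B. Fest, A. Repetti and E. Chouzenoux. A stochastic use of the Kurdyka--\L ojasiewicz property: investigation of optimization algorithms behaviours in a non-convex differentiable framework. arXiv:2302.06447.

\bibitem{fkm} A. D. Flaxman, A. T. Kalai and H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. \emph{Proc. SODA}, 2005.

\bibitem{fgp} P. Frankel, G. Garrigos and J. Peypouquet. Splitting methods with variable metric for Kurdyka--\L ojasiewicz functions and general convergence rates. \emph{J. Optim. Theory Appl.} 165, 2015.

\bibitem{kw} J. Kiefer and J. Wolfowitz. Stochastic estimation of the maximum of a regression function. \emph{Ann. Math. Statist.} 23, 1952.

\bibitem{kozak} D. Kozak, C. Molinari, L. Rosasco, L. Tenorio and S. Villa. Zeroth order optimization with orthogonal random directions. \emph{Math. Program.} 199, 2023. Numbering as in arXiv:2107.03941.

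\bibitem{lmq} X. Li, A. Milzarek and J. Qiu. Convergence of random reshuffling under the Kurdyka--\L ojasiewicz inequality. \emph{SIAM J. Optim.} 33, 2023.

\bibitem{loj} S. \L ojasiewicz. Une propri\'et\'e topologique des sous-ensembles analytiques r\'eels. In \emph{Les \'Equations aux D\'eriv\'ees Partielles}, CNRS, Paris, 1963.

\bibitem{louzi} A. Louzi. Stochastic gradient descent revisited. arXiv:2412.06070.

\bibitem{ns} Yu. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. \emph{Found. Comput. Math.} 17, 2017.

\bibitem{polyak} B. T. Polyak. Gradient methods for minimizing functionals. \emph{Zh. Vychisl. Mat. Mat. Fiz.} 3, 1963.

\bibitem{qmlm} J. Qiu, B. Ma, X. Li and A. Milzarek. A KL-based analysis framework with applications to non-descent optimization methods. arXiv:2406.02273.

\bibitem{wf} T. Wang and Y. Feng. Convergence rates of stochastic zeroth-order gradient descent for \L ojasiewicz functions. arXiv:2210.16997, whose numbering we follow. Journal version: \emph{INFORMS J. Comput.}, doi:10.1287/ijoc.2023.0247.

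\bibitem{wyang} W. Yang. Randomized block and parallel proximal linearization without mandatory sweeps. arXiv:2612.27491.

\bibitem{yjly} Z. Yang, L. Jiang, T. Liu and M.-C. Yue. An error bound-based convergence analysis framework for a class of randomized algorithms. arXiv:2603.17438.

\bibitem{zhang} N. Zhang. An inexact Riemannian proximal momentum variance-reduced method: complexity bounds and KL sequential convergence. arXiv:2608.16355.

\bibitem{zdwp} J. Zhou, K. Deng, H. Wang and Z. Peng. Inexact Riemannian gradient descent method for nonconvex optimization. arXiv:2409.11181.

\end{thebibliography}

\end{document}
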